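# Stationary Points and the Least Norm Solution of Non-Monotone Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mangasarian obtained a least 2-norm solution of a solvable linear complementarity problem (LCP) from global solutions of perturbed quadratic programs, which are in general nonconvex. We prove that stationary points suffice when the LCP is feasible and its matrix is sufficient. For small perturbation parameter $\varepsilon$, every stationary point lies within $O(\varepsilon)$ of the least 2-norm solution, has complementarity gap $O(\varepsilon^2)$, and bounds the least norm from below. Global minimization, by contrast, is NP-hard even for triangular $P$-matrices. If the center of the perturbation may be any point, then convergence of stationary points to nearest solutions, for all feasible data, characterizes the sufficient matrices. For these matrices the least 2-norm solution of a feasible LCP is also the limit of solutions of strongly convex quadratic programs. For an arbitrary solvable LCP we expand the gap and norm of the global solutions in $\varepsilon$ and determine exactly when a positive perturbation solves the LCP.

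---

Given an $n\times n$ real matrix $M$ and $q\in R^n$, the linear complementarity problem asks for $x$ such that

$$Mx+q\ge 0,\quad x\ge 0,\quad x(Mx+q)=0 \tag{1}$$

Mangasarian [9, Theorem 1] minimized $x(Mx+q)+\frac{\varepsilon}{2}xx$ subject to the linear constraints of (1). He showed that if (1) is solvable, the minimizers accumulate at least 2-norm solutions as $\varepsilon\to0$, and their norms approach the least norm from below. His theorem gives no rate for the minimizers, and it requires a global solution of each subproblem. That task is NP-hard even when (1) is trivial (Example 4 below).

Our main result (Theorem 1) replaces global solutions by exact or approximate stationary points when (1) is feasible and $M$ is sufficient, and gives the exact order of convergence of the exact ones. Theorem 2 shows that its hypotheses are necessary if the center of the perturbation is allowed to vary. The lower bound on the norm holds for every $\varepsilon>0$ when $M\in P_*(1/4)$, and the constant $1/4$ is best possible (Corollary 6). Under the hypotheses of Theorem 1, strongly convex subproblems are enough (Theorem 7). Finally, for arbitrary $M$ and solvable (1), Theorem 8 sharpens the limits in [9, Theorem 1] to expansions and removes monotonicity from the exactness criterion of [9, Theorem 5]. We write $xy$ for the scalar product and $\|x\|$ for the 2-norm.

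Let $S$ be the solution set of (1), and put

$$X:=\{x\mid Mx+q\ge0,\ x\ge0\},\qquad f(x):=x(Mx+q),\qquad Q:=M+M^T$$

For a center $a\in R^n$ and $\varepsilon>0$ the perturbed problem is

$$\min_{x\in X}\ \varphi_\varepsilon(x):=f(x)+\frac{\varepsilon}{2}\|x-a\|^2 \tag{2}$$

The least norm problem of [9] is the case $a=0$. The *residual* $\sigma_\varepsilon(x)$ of $x\in X$ is the least norm of a vector $\rho$ such that

$$\big(\nabla f(x)+\varepsilon(x-a)+\rho\big)(y-x)\ge0\quad\text{for all } y\in X \tag{3}$$

Thus $x$ is a stationary (Karush-Kuhn-Tucker) point of (2) if and only if $\sigma_\varepsilon(x)=0$. The linearization of (1) at $p\in S$ is

$$F(p):=\{x\in X\mid \ell_p(x)=0\},\qquad \ell_p(x):=\nabla f(p)(x-p)=p(Mx+q)+x(Mp+q) \tag{4}$$

Note that $\ell_p\ge0$ on $X$, and that for all $x$ and $t$

$$f\big(p+t(x-p)\big)=t\,\ell_p(x)+t^2(x-p)M(x-p),\qquad \nabla f(x)(x-p)=2f(x)-\ell_p(x) \tag{5}$$

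We shall use two conditions on (1):

(A) Every stationary point of $f$ on $X$ solves (1).

(B) $F(p)$ is the same set $F$ for all $p\in S$.

The matrix $M$ is *column sufficient* if $d_j(Md)_j\le0$ for all $j$ implies $d_j(Md)_j=0$ for all $j$. It is *row sufficient* if $M^T$ is column sufficient, and *sufficient* if it is both. Positive semidefinite matrices and $P$-matrices are sufficient. By Cottle, Pang and Venkateswaran [2], $M$ is row sufficient if and only if (A) holds for every $q$, and column sufficient if and only if $S$ is convex for every $q$. By Väliaho [15], $M$ is sufficient if and only if for some $\kappa\ge0$ it belongs to the class $P_*(\kappa)$ of [8], that is,

$$dMd+4\kappa\sum_j\max\{0,\,d_j(Md)_j\}\ge0\quad\text{for all } d\in R^n \tag{6}$$

**1. Theorem** Let $X\neq\emptyset$, and let $M$ be sufficient or, more generally, let (A) and (B) hold. Then $S$ is nonempty and convex. Let $\bar x$ be the point of $S$ nearest to $a$, and let $D:=\|\bar x-a\|$. There exist $\tau>0$, depending only on $M$, and $\bar\varepsilon>0$, depending on $M$, $q$ and $a$, such that for $0<\varepsilon\le\bar\varepsilon$ and every $x\in X$ with $\sigma:=\sigma_\varepsilon(x)\le\bar\varepsilon$:

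(a) $\|x-\bar x\|\le 2\tau(\varepsilon D+\sigma)+\sigma/\varepsilon$

(b) $0\le x(Mx+q)\le\frac{\tau}{2}(\varepsilon D+\sigma)^2$

In particular $x^i\to\bar x$ whenever $\varepsilon_i\downarrow0$ and $\sigma_{\varepsilon_i}(x^i)/\varepsilon_i\to0$. If $0<\varepsilon\le\bar\varepsilon$ and $x$ is a stationary point of (2), then also:

(c) $\|x-a\|^2+\|x-\bar x\|^2+\frac{4}{\varepsilon}\,x(Mx+q)\le D^2$

(d) If $x(Mx+q)=0$, then $x=\bar x$.

(e) If $\bar x$ is the point of $F$ nearest to $a$, then $x=\bar x$. Otherwise $\|x-\bar x\|\ge c\,\varepsilon$, where $c>0$ is independent of $\varepsilon$ and $x$.

**Proof** *Step 1: Sufficiency implies (A) and (B).* Condition (A) holds by [2]. Let $x\in X$, $p\in S$ and $d=x-p$. Then $d_j(Md)_j\le x_j(Mx+q)_j$ for each $j$, and $dMd=f(x)-\ell_p(x)$ by (5). Hence (6) gives

$$\ell_p(x)\le(1+4\kappa)f(x)\quad\text{for all } x\in X,\ p\in S \tag{7}$$

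Now let $p,p'\in S$, $x\in F(p)$ and $x_t=p+t(x-p)$ with $0<t\le1$. By (5), $f(x_t)=t^2f(x)$. Since $\ell_{p'}$ is affine and $\ell_{p'}(p)\ge0$,

$$t\,\ell_{p'}(x)\le\ell_{p'}(x_t)\le(1+4\kappa)\,t^2f(x)$$

Dividing by $t$ and letting $t\to0$ gives $x\in F(p')$, which proves (B). (The same limiting argument appears in the characterization of sufficiency in [3, Theorem 1.4].)

From here on we use only (A) and (B). A quadratic function bounded below on a nonempty polyhedron attains its minimum there [4], so $S\ne\emptyset$ by (A). By (B), $S\subset F$. Hence (5) shows that $f$ vanishes on the segment joining any two solutions, so $S$ is convex. It also shows that

$$\nabla f(x)(x-y)=2f(x)\quad\text{for all } x\in F,\ y\in S \tag{8}$$

*Step 2: A bound valid for every $M$.* For each of the finitely many nonempty faces $G$ of $X$, let $L_G$ be the subspace parallel to $G$ and $P_G$ the orthogonal projector onto $L_G$. Let $a_G$ be the point of the affine hull of $G$ nearest to $a$, let $g_G:=P_G\nabla f(a_G)$, and let $Q_G$ be the restriction of $P_GQ$ to $L_G$. Choose $\lambda>0$ not exceeding the modulus of any nonzero eigenvalue of any $Q_G$.

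Suppose that $x\in X$ satisfies (3) with $\varepsilon\le\lambda/2$ and $\|\rho\|\le1$, and let $G$ be the face containing $x$ in its relative interior. Then $\xi:=x-a_G$ satisfies

$$(Q_G+\varepsilon I)\,\xi=-g_G-P_G\rho \tag{9}$$

Write $g=g_G$, and let the subscripts 0 and 1 denote components in the kernel and range of $Q_G$. Then $\|\xi_1\|\le2(\|g\|+1)/\lambda$ and $\xi_0=-(g_0+\rho_0)/\varepsilon$. Hence for a constant $R'$ independent of $x$, $\varepsilon$ and $\rho$,

$$0\le f(x)=f(a_G)+g_1\xi_1+\tfrac12\,\xi_1Q_G\xi_1+g_0\xi_0\le R'-g_0(g_0+\rho_0)/\varepsilon$$

Thus $\|g_0\|^2\le R'\varepsilon+\|g_0\|\,\|\rho\|$. There are only finitely many vectors $g_0$, so this forces $g_0=0$ once $\varepsilon$ and $\|\rho\|$ are below a positive constant. In that case, for a constant $R$,

$$g_G\in\operatorname{range}Q_G,\qquad \|x-a\|\le R+\|\rho\|/\varepsilon \tag{10}$$

*Step 3: Small linear perturbations.* We claim that there are $\tau>0$, depending only on $M$, and $\delta>0$ with the following property. If $x\in X$, $\|r\|\le\delta$ and

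$$(\nabla f(x)+r)(y-x)\ge0\quad\text{for all } y\in X \tag{11}$$

then $x\in F$, and there is $p\in S$ such that for all $y\in S$

$$\|x-p\|\le\tau\|r\|,\qquad r(y-p)\ge0,\qquad r(x-y)\le-2f(x) \tag{12}$$

We find $p$ by Robinson's argument for polyhedral multifunctions [11]. Write $X=\{z\mid Hz\ge b\}$, where $H$ consists of the rows of $M$ and $I$. For a set $J$ of row indices, let $K_J$ be the convex cone generated by those rows, and consider the system

$$Hz\ge b,\qquad H_Jz=b_J,\qquad Qz+q+r\in K_J \tag{13}$$

Describing $K_J$ by homogeneous inequalities turns (13) into a linear system in which the coefficients of $z$ and $r$ depend only on $M$ and $J$. The set of $r$ for which (13) is solvable is a polyhedron, hence closed. Choose $\delta$ so that the ball $\|r\|\le\delta$ misses each of these finitely many polyhedra that does not contain 0.

Now let $J$ index the constraints active at $x$. By (11) and the Farkas lemma, $z=x$ satisfies (13). Therefore (13) is also solvable with $r=0$. Hoffman's theorem [6] bounds the distance to the solution set of a consistent linear system by the violation times a constant depending only on the coefficient matrix. It gives a solution $p$ of the system with $r=0$ such that $\|x-p\|\le\tau\|r\|$, with $\tau$ depending only on $M$.

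Every $h\in K_J$ satisfies $h(x-p)=0$, and $h(y-p)\ge0$ for all $y\in X$. Taking $h=\nabla f(p)$ shows that $p$ is stationary for $f$ on $X$. So $p\in S$ by (A), and $x\in F(p)=F$. For $y\in S$, (8) now gives $\nabla f(x)(y-p)=0$, so taking $h=\nabla f(x)+r$ yields $r(y-p)\ge0$. The last inequality of (12) follows from (11) and (8).

*Step 4: The estimates.* Take $\rho$ in (3) with $\|\rho\|=\sigma$, and put $r:=\varepsilon(x-a)+\rho$. Choose $\bar\varepsilon$ so small that (10) applies and $\|r\|\le\varepsilon R+2\sigma\le\delta$. Then (12) holds. Since $r(x-\bar x)\le0$,

$$\|r\|^2=\varepsilon\, r(x-\bar x)+r\big(\varepsilon(\bar x-a)+\rho\big)\le\|r\|(\varepsilon D+\sigma)$$

so $\|r\|\le\varepsilon D+\sigma$. Taking $y=p$ in (12) gives $2f(x)\le\tau\|r\|^2$, which proves (b).

Because $S$ is convex, $\varepsilon(\bar x-a)(p-\bar x)\ge0$. Adding this to $r(\bar x-p)\ge0$ gives

$$\varepsilon\|p-\bar x\|^2\le\big(\varepsilon(x-p)+\rho\big)(\bar x-p)$$

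Hence $\|p-\bar x\|\le\|x-p\|+\sigma/\varepsilon$, and (a) follows.

Now let $\rho=0$. By (12), $(x-a)(\bar x-x)\ge2f(x)/\varepsilon$. Expanding $D^2=\|(x-a)+(\bar x-x)\|^2$ gives (c). If $x\in S$, or if $\bar x$ is the point of $F$ nearest to $a$, then $\|x-a\|\ge D$, and (c) forces $x=\bar x$. This proves (d) and the first part of (e).

In the remaining case, fix $y\in F$ with $\eta:=-(\bar x-a)(y-\bar x)>0$. Since $x,y\in F(\bar x)$, we have $\nabla f(\bar x)(y-x)=0$, and (3) gives

$$\varepsilon\eta\le(y-x)(Q+\varepsilon I)(x-\bar x)+\varepsilon(\bar x-a)(\bar x-x)$$

As $\|x-a\|\le D$, the right side is at most a constant times $\|x-\bar x\|$. ∎

We turn to the necessity of the hypotheses.

**2. Theorem**

(a) Let $X\ne\emptyset$. Conditions (A) and (B) hold if and only if, for every $a$, each limit of points $x^i\in X$ with $\varepsilon_i\downarrow0$ and $\sigma_{\varepsilon_i}(x^i)/\varepsilon_i\to0$ is a solution of (1) nearest to $a$.

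(b) $M$ is sufficient if and only if, for every $q$ with $X\ne\emptyset$ and every $a$, each limit of stationary points of (2) as $\varepsilon\downarrow0$ is a solution of (1) nearest to $a$.

**Proof** Theorem 1 gives "only if" in both parts. For the converses, note that if $p$ is a solution nearest to $p+th$ for all $t>0$, then $\|y-p\|^2\ge2t\,h(y-p)$ for all $y\in S$ and $t>0$. Hence $h(y-p)\le0$ for all $y\in S$.

A stationary point $p$ of $f$ on $X$ is stationary for (2) with $a=p$ and any $\varepsilon$. So (A) holds. Next let $p\in S$ and $a=p+t\nabla f(p)$. Then $\nabla\varphi_\varepsilon(p)=(1-\varepsilon t)\nabla f(p)$, so $p$ is stationary for $\varepsilon\le1/t$. By the note above, $\ell_p(y)\le0$ for all $y\in S$. Thus $S\subset F(p)$, and $S$ is convex by (5). Only exact stationary points have been used so far, so the two characterizations in [2] complete the proof of (b).

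For (a), let $p\in S$, $x\in F(p)$, $d=t(x-p)$ and $a=p+Qd$. For $\varepsilon\le1/t$,

$$p+\varepsilon d\in F(p),\qquad \nabla\varphi_\varepsilon(p+\varepsilon d)=\nabla f(p)+\varepsilon^2d$$

so $\sigma_\varepsilon(p+\varepsilon d)\le\varepsilon^2\|d\|$. Hence $p$ is a solution nearest to $p+tQ(x-p)$ for all $t>0$, and $(y-p)Q(x-p)\le0$ for all $y\in S$. Since $\ell_y(p)=\ell_p(y)=0$,

$$0\le\ell_y(x)=\ell_y(p)+\ell_p(x)+(y-p)Q(x-p)\le0$$

Thus $F(p)\subset F(y)$ for all $p,y\in S$, which is (B). ∎

Theorem 1 should be compared with results on the Tihonov regularization

$$(M+\varepsilon I)x+q\ge0,\quad x\ge0,\quad x\big((M+\varepsilon I)x+q\big)=0 \tag{14}$$

Its solutions converge to the least 2-norm solution of a solvable monotone problem [13]. Sznajder and Gowda [14] studied their limits for $P_0$ problems. Zhao and Li [17] gave a related trajectory that is bounded for solvable $P_*$ problems, and they identified its limit as the least 2-norm solution in the monotone case. Example 3 shows that (14) can select the wrong solution when $M$ is sufficient.

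Problem (2) is also a penalty problem for a program with complementarity constraints. The analysis of stationary points of such problems by Hu and Ralph [7] assumes a constraint qualification and concludes that the limit is stationary. Theorem 1 needs no constraint qualification, strict complementarity or boundedness of $S$, and its limit is the global optimum. For convex programs, exactness criteria and error bounds for regularization are in [5].

**3. Example**

$$M=\begin{pmatrix}1&1\\2&2\end{pmatrix},\qquad q=\begin{pmatrix}-1\\-2\end{pmatrix}$$

Here $M$ is a positive row scaling of a positive semidefinite matrix, so it is sufficient, while $Q$ is indefinite. The least 2-norm solution is $(1/2,\,1/2)$, and by Theorem 1 the stationary points of (2) with $a=0$ converge to it. The unique solution of (14) is $(1,2)/(3+\varepsilon)$, which converges to $(1/3,\,2/3)$.

The next example shows what is gained by dropping global optimality.

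**4. Example** Let $E$ be the adjacency matrix of a graph with stability number $\alpha$, let $T$ be its strictly lower triangular part, and let $\mathbf 1$ be a vector of ones. Take $a=0$, a fixed rational $\varepsilon\in(0,2]$, and

$$M=\begin{pmatrix}I+4T&0\\ \mathbf 1^T&1\end{pmatrix},\qquad q=\begin{pmatrix}0\\-1\end{pmatrix}$$

This $M$ is a triangular $P$-matrix, and the only solution of (1) is $(0,1)$. For $x=(y,t)$,

$$\varphi_\varepsilon(x)=\Big(1+\frac\varepsilon2\Big)yy+2\,yEy+t(t+\mathbf 1y-1)+\frac\varepsilon2t^2$$

Fix $s=\mathbf 1y$. By Motzkin and Straus [10], $y(I+E)y\ge s^2/\alpha$ for $y\ge0$. So the first two terms have minimum $(1+\varepsilon/2)s^2/\alpha$, attained by a vector that is uniform on a maximum stable set. The last two have minimum $\frac\varepsilon2\max\{0,1-s\}^2$ over feasible $t$. Minimizing over $s\ge0$, the optimal value of (2) is

$$\frac{\varepsilon(2+\varepsilon)}{2(2+\varepsilon+\varepsilon\alpha)}$$

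This value determines $\alpha$. Solving (2) globally is therefore NP-hard within the class covered by Theorem 1.

**5. Example** Let $a=0$ and

$$M=\begin{pmatrix}0&0&0\\-1&1&0\\0&3&1\end{pmatrix},\qquad q=\begin{pmatrix}0\\1\\-3\end{pmatrix}$$

If $d_j(M^Td)_j\le0$ for all $j$, then $d_3=d_2=0$, so $M$ is row sufficient. The solution $x=(0,0,3)$ is stationary for all $\varepsilon\le1/9$, because

$$\nabla\varphi_\varepsilon(x)=(0,\,1-9\varepsilon,\,0)+M^T(0,\,0,\,3+3\varepsilon)$$

However, the solution $(2,1,0)$ has smaller norm. So (A) alone is not enough in Theorem 1, even for $a=0$.

On the other hand, the center cannot be fixed at 0 in Theorem 2. The matrix with rows $(0,-1)$ and $(0,1)$ is not row sufficient. Yet for $a=0$ and any feasible $q$, the signs of the partial derivatives of $\varphi_\varepsilon$ show that the only stationary point is $(0,\max\{0,-q_2\})$, the least 2-norm solution.

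For matrices close enough to monotone, the lower bound of Theorem 1(c) needs no restriction on $\varepsilon$.

**6. Corollary** Let $X\ne\emptyset$ and $M\in P_*(\kappa)$ with $\kappa\le1/4$. For every $\varepsilon>0$, each stationary point $x$ of (2) satisfies

$$\|x-a\|^2+\|x-\bar x\|^2+\frac{2(1-4\kappa)}{\varepsilon}\,x(Mx+q)\le\|\bar x-a\|^2$$

For every $\kappa>1/4$ and $\varepsilon>0$ there is a problem with $n=3$, $M\in P_*(\kappa)$ and $a=\bar x=0$ for which (2) has a nonzero stationary point.

**Proof** By (3), (5) and (7),

$$\varepsilon(x-a)(\bar x-x)\ge2f(x)-\ell_{\bar x}(x)\ge(1-4\kappa)f(x)$$

and the inequality follows as in Theorem 1(c).

For $\kappa>1/4$, choose $s>0$ with $2<s^2<1+4\kappa$, and put

$$\varepsilon_0=\frac{s^2-2}{s^2+2},\qquad c_1=\frac{2+\varepsilon_0-2s^2}{\varepsilon_0},\qquad c_2=\frac{s(1+\varepsilon_0)}{\varepsilon_0}$$

so that $c_1+sc_2=-1$. For $\mu>0$ let

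$$M=\begin{pmatrix}1&0&0\\-2s&1&0\\ \mu c_1&\mu c_2&\mu\end{pmatrix},\qquad q=\begin{pmatrix}0\\s\\0\end{pmatrix}$$

The left side of (6) is at least

$$(1+4\kappa)d_1^2-2sd_1d_2+d_2^2-\frac\mu4(c_1d_1+c_2d_2)^2$$

which is nonnegative for all $d$ when $\mu$ is small. Since $q\ge0$, we have $\bar x=0$. At $x=(1,s,1)$,

$$Mx+q=(1,0,0),\qquad \nabla\varphi_{\varepsilon_0}(x)=M^T(0,\,0,\,1+\varepsilon_0/\mu)$$

so $x$ is stationary for $\varepsilon_0$. Multiplying $M$ and $q$ by $\varepsilon/\varepsilon_0$ gives the example for $\varepsilon$. ∎

The subproblems (2) are convex only when $Q+\varepsilon I$ is positive semidefinite. To keep convexity as $\varepsilon\to0$, fix $\gamma>0$ with $Q+\gamma I$ positive semidefinite. Take $x^0\in X$, and let $x^{i+1}$ solve the strongly convex quadratic program

$$\min_{x\in X}\ \varphi_{\varepsilon_i}(x)+\frac\gamma2\|x-x^i\|^2 \tag{15}$$

Iterations of this kind are well known for convex and monotone problems [1, 16], and the recursion in part (a) below is the standard one. Here (12) takes the place of monotonicity.

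**7. Theorem** Assume the hypotheses of Theorem 1.

(a) If $\varepsilon_i\downarrow0$ and $\sum\varepsilon_i=\infty$, then $x^i\to\bar x$.

(b) If $\varepsilon_i=\varepsilon$ for all $i$ and $\varepsilon$ is small, the test $\gamma\|x^{i+1}-x^i\|\le\varepsilon^2$ is met within $O(\varepsilon^{-1}\log\varepsilon^{-1})$ steps, and then $\|x^{i+1}-\bar x\|=O(\varepsilon)$. The constants depend on $M$, $q$, $a$, $\gamma$ and $x^0$.

**Proof** Put $s_i:=\gamma\|x^{i+1}-x^i\|$. In both cases

$$0\le\varphi_{\varepsilon_{i+1}}(x^{i+1})\le\varphi_{\varepsilon_i}(x^{i+1})\le\varphi_{\varepsilon_i}(x^i)-s_i^2/(2\gamma) \tag{16}$$

(a) By (16), $s_i\to0$ and $\varepsilon_i\|x^{i+1}-a\|^2$ is bounded. Hence

$$r^i:=\varepsilon_i(x^{i+1}-a)+\gamma(x^{i+1}-x^i)\to0$$

The pair $x^{i+1}$, $r^i$ satisfies (11), so (12) holds for large $i$. With $e^i:=x^i-\bar x$, it gives $r^ie^{i+1}\le0$. Together with $(\bar x-a)(p-\bar x)\ge0$, it also gives $(\bar x-a)e^{i+1}\ge-\tau D\|r^i\|$. Since $2(e^{i+1}-e^i)e^{i+1}\ge\|e^{i+1}\|^2-\|e^i\|^2$, we obtain

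$$\|e^{i+1}\|^2\le(1-t_i)\|e^i\|^2+t_i\,\tau D\|r^i\|,\qquad t_i:=\frac{2\varepsilon_i}{\gamma+2\varepsilon_i}$$

For any $\eta>0$, the quantity $\max\{0,\|e^i\|^2-\eta\}$ is thus eventually multiplied by at most $1-t_i$ at each step. As $\sum t_i=\infty$, it tends to 0. Hence $e^i\to0$.

(b) The point $x^{i+1}$ satisfies (3) with $\rho=\gamma(x^{i+1}-x^i)$, so the error bound follows from Theorem 1(a). It remains to count the steps at which the test fails.

Let $\varepsilon\le\min\{1,\lambda/2\}$ and fix a face $G$. All eigenvalues of $Q_G+\varepsilon I$ have modulus at least $\varepsilon$, so $\varphi_\varepsilon$ has a unique critical point on the affine hull of $G$. Let $v_G$ be its value there. Consider the failing steps $i$ for which $x^{i+1}$ lies in the relative interior of $G$, and put $u_i:=\varphi_\varepsilon(x^{i+1})-v_G$. By (9) and (16),

$$|u_i|=\tfrac12\big|(P_G\rho)(Q_G+\varepsilon I)^{-1}(P_G\rho)\big|\le\frac{s_i^2}{2\varepsilon}\le\frac{\gamma\,\varphi_1(x^0)}{\varepsilon}$$

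For two such steps $i<j$, (16) gives

$$u_i-u_j\ge\frac{s_j^2}{2\gamma}\ge\max\Big\{\frac{\varepsilon^4}{2\gamma},\ \frac{\varepsilon|u_j|}{\gamma}\Big\}$$

So at most $1+4\gamma/\varepsilon$ of these steps have $|u_i|\le\varepsilon^3$. Among those with $u_i>\varepsilon^3$, successive values of $|u_i|$ decrease by a factor of at least $1+\varepsilon/\gamma$. Among those with $u_i<-\varepsilon^3$, they increase by at least that factor. Each group therefore has $O(\varepsilon^{-1}\log\varepsilon^{-1})$ members. Summing over the faces completes the count. ∎

The constant in (b) involves the number of faces of $X$, and we make no claim of polynomial complexity.

We finally return to an arbitrary matrix and to global solutions, the setting of [9]. Let $S\ne\emptyset$, let $D$ be the distance from $a$ to $S$, and let $S^*$ be the set of solutions at that distance. For $p\in S^*$, let $C(p)$ be the polyhedral cone generated by $F(p)-p$, and define

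$$\beta(p):=-\inf_{d\in C(p)}\big(dMd+(p-a)d\big),\qquad \beta:=\sup_{p\in S^*}\beta(p)$$

Upper bounds on the gap of global minimizers of nonconvex regularized problems are known under growth conditions; see [12, Theorem 20]. For (2), Step 2 above gives the exact coefficient, and a rule restricting which nearest solutions can be limits.

**8. Theorem** Let $M$ be arbitrary and $S\neq\emptyset$. Then $0\le\beta<\infty$. There are $\hat\varepsilon>0$ and finitely many rational curves, without poles on $[0,\hat\varepsilon]$, whose values at each $\varepsilon\in(0,\hat\varepsilon]$ are exactly the global solutions of (2). Each of these curves $x(\varepsilon)$ satisfies:

(a) $x(0)\in S^*$, $\ \beta(x(0))=\beta$, and $\|x(\varepsilon)-x(0)\|=O(\varepsilon)$

(b) $x(\varepsilon)\big(Mx(\varepsilon)+q\big)=\beta\varepsilon^2+O(\varepsilon^3)$ and $\|x(\varepsilon)-a\|^2=D^2-4\beta\varepsilon+O(\varepsilon^2)$

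Moreover, the following are equivalent:

(c) $\beta=0$.

(d) Each $p\in S^*$ is the point of $F(p)$ nearest to $a$.

(e) The solution set of (2) is $S^*$ for all small $\varepsilon>0$.

(f) For some $\varepsilon>0$, some global solution of (2) solves (1).

**Proof** Problem (2) is solvable because $f\ge0$ on $X$. By (9) and (10), for small $\varepsilon$ each solution has the form

$$x_G(\varepsilon)=a_G-(Q_G+\varepsilon I)^{-1}g_G$$

for a face $G$ with $g_G\in\operatorname{range}Q_G$. These curves are rational and have no pole on $[0,\lambda/2]$. A rational function has constant sign on some interval $(0,\hat\varepsilon]$. So for small $\varepsilon$, the feasibility of each curve and the ordering of their objective values do not depend on $\varepsilon$. This proves the assertion about the solution set.

Let $x(\varepsilon)=x_G(\varepsilon)$ be an optimal curve, and put $p=x(0)$ and $e=x(\varepsilon)-p\in L_G$. The inequality $\varphi_\varepsilon(x(\varepsilon))\le\varepsilon D^2/2$ gives $p\in S^*$. We have $P_G\nabla\varphi_\varepsilon(x(\varepsilon))=0$, and in the limit $P_G\nabla f(p)=0$. Hence $x(\varepsilon)\in F(p)$, and by (5)

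$$f(x(\varepsilon))=eMe,\qquad 0=e\,\nabla\varphi_\varepsilon(x(\varepsilon))=2\,eMe+\varepsilon(p-a)e+\varepsilon\|e\|^2 \tag{17}$$

Write $e=\varepsilon d+O(\varepsilon^2)$. Then $d\in C(p)$, since this cone is closed. With $\beta':=dMd$, (17) gives $(p-a)d=-2\beta'$. Thus (b) holds with $\beta'$ in place of $\beta$, and

$$\min_X\varphi_\varepsilon=\frac\varepsilon2D^2-\beta'\varepsilon^2+O(\varepsilon^3) \tag{18}$$

For any $p'\in S^*$ and $d'\in C(p')$, the point $p'+\varepsilon d'$ lies in $F(p')$ for small $\varepsilon$, and

$$\varphi_\varepsilon(p'+\varepsilon d')=\frac\varepsilon2D^2+\varepsilon^2\big(d'Md'+(p'-a)d'\big)+O(\varepsilon^3)$$

Comparison with (18) gives $\beta(p')\le\beta'$. The direction $d$ shows that $\beta(p)\ge\beta'$. Hence $\beta(p)=\beta'=\beta$, which proves (a) and (b). The direction 0 shows that $\beta\ge0$.

(c) $\Leftrightarrow$ (d): By (5), $dMd\ge0$ on $C(p)$. Scaling $d$ then shows that $\beta(p)=0$ if and only if $(p-a)d\ge0$ on $C(p)$. This says that $p$ is the point of $F(p)$ nearest to $a$.

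(d) $\Rightarrow$ (e): All three terms on the right of (17) are nonnegative, so $e=0$. Thus every solution of (2) lies in $S^*$, and $\varphi_\varepsilon$ is constant on $S^*$.

(e) $\Rightarrow$ (f): This is immediate.

(f) $\Rightarrow$ (c): For the given $\varepsilon$ we have $\varphi_\varepsilon/\varepsilon\ge D^2/2$ on $X$. Since $f\ge0$ on $X$, the same holds for all smaller $\varepsilon$, and (18) gives $\beta=0$. ∎

In Shiau's problem [9, Example 4], $M$ has rows $(2,-1)$ and $(1,1)$, $q=(1,-1)$, $a=0$ and $\bar x=(0,1)$. The cone $C(\bar x)$ is generated by $(1,-1)$, so $\beta=-\min_{t\ge0}(3t^2-t)=1/12$. Hence no positive perturbation is exact there, and the orders $\varepsilon$ and $\varepsilon^2$ in Theorem 1(a) and (b) are both attained.
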